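# ON THE CONVERGENCE OF DITHERED GRID-BASED METHODS TO A SINGLE POINT FOR TAME FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coope and Price showed that the cluster points of the grid local minimizers generated by a grid-based method are stationary. Here the whole sequence of iterates is shown to converge to one point, for methods which search a bounded patch of each grid and then perturb the axes by the next matrix in a fixed, explicit sequence. The objective must be tame (for example, real analytic or semialgebraic), the iterates bounded, the grid bases uniformly nondegenerate, and the mesh sizes and off-grid steps summable. The path of iterates then has finite length, and its limit is stationary if the objective is continuously differentiable nearby. Neither randomness nor sufficient decrease is used, and the stationary points may be degenerate and non-isolated. With a Lipschitz gradient, a Łojasiewicz inequality, geometric mesh refinement and off-grid steps of the order of the mesh size, the rates known for gradient descent are obtained.

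**Key words.** Grid-based optimization, derivative free optimization, simple decrease, convergence of iterates, o-minimal structures, Łojasiewicz inequality.

**AMS subject classifications.** 90C56, 65K05, 03C64

**1. Introduction.** The surveys [13], [15] describe a convergence theory for direct search which is mostly a theory of cluster points. For grid-based methods the basic result is due to Coope and Price [10, Theorem 4.1]. Their Framework A accepts any decrease in the objective, and lets the shape of the grid change at each grid local minimizer. For a continuously differentiable objective and bounded iterates, they show that all cluster points of these minimizers are stationary. A greedy search (their Framework B) extends this to all cluster points of the iterates. Neither result says that the iterates converge.

Later work has strengthened the optimality conditions satisfied at cluster points, and has weakened the smoothness required [6], [7]. Audet [5] showed that pattern search can have infinitely many cluster points. For methods using simple decrease, the closest published result on convergence to one point appears to be that of Dolan, Lewis and Torczon [11] (see also [15]), which applies near a minimizer with a positive definite Hessian.

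Gradient methods need no such nondegeneracy. Their bounded iterates converge for analytic functions [2], and more generally under the inequality of Kurdyka [16], at rates of the type found by Attouch and Bolte [4]. Khanh, Mordukhovich and Tran [14] obtain these conclusions for finite difference methods. All of these arguments need each step to give a sufficient decrease.

In this paper the same conclusions are obtained for a class of grid-based methods using simple decrease. Only a bounded patch of each grid is searched, after which the axes are slightly perturbed, or *dithered*. The patch may be as large, and the dither as small, as desired. One deterministic sequence of perturbations serves for every tame objective, every starting point and every order of search. If the iterates are bounded, the bases uniformly nondegenerate, and the mesh sizes and off-grid steps summable, then the iterates converge. Smoothness is needed only near the limit, to show that it is stationary.

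The stronger conclusion is thus obtained for a narrower class of algorithms than that of [10]. Some narrowing is unavoidable, since the iterates of Frameworks A and B can fail to converge on a convex quadratic.

Section 2 constructs the dither and proves a geometric property of tame sets. Section 3 gives the algorithm framework and the quadratic example. Convergence and rates are established in Section 4, and Section 5 contains concluding remarks.

**2. Grids, dithers and tame functions.** Let $f:R^n\to R$ be the objective. Norms are Euclidean, or the induced matrix norm, unless marked otherwise. A *cube* is bounded and has edges parallel to the coordinate axes.

A grid with origin $z$, mesh size $h>0$ and nonsingular basis matrix $B$ is the set $z+hB\mathbb Z^n$. Fix an integer $R_0\ge1$, and put

$$\Lambda=\{\eta\in\mathbb Z^n:0<\|\eta\|_\infty\le R_0\}.$$

The set $z+hB\Lambda$ is the *patch* of the grid. Let $\mathcal Z\subset\Lambda$ be a positive basis, that is, a minimal set whose nonnegative combinations fill $R^n$. As in [10], a grid point $x$ is a *grid local minimizer* with respect to $B\mathcal Z$ if

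$$f(x+hB\zeta)\ge f(x)\qquad\forall\zeta\in\mathcal Z.$$

If $g^T\zeta\ge0$ for all $\zeta\in\mathcal Z$, then $g=0$ [10, Theorem 2.1]. As $\Lambda$ is finite and the unit sphere is compact, there is a $c_0>0$ such that

$$\min_{\zeta\in\mathcal Z}g^T\zeta\le-c_0\|g\| \tag{2.1}$$

for every $g\in R^n$ and every positive basis $\mathcal Z\subset\Lambda$.

The perturbations of the axes are taken from

$$\mathcal U=\{I+\sigma T:\ T\in[0,1]^{n\times n}\},$$

where $\sigma\in(0,1/(2n)]$ is fixed. Each $U\in\mathcal U$ satisfies $\|U\|\le2$ and $\|U^{-1}\|\le2$. Throughout,

$$q=n^2+n+2.$$

DEFINITION 2.1. Dither. *A sequence $\{U_j\}_{j\ge1}$ in $\mathcal U$ is a dither if, for each nonempty open set $\mathcal O\subset\mathcal U^q$, there is an $N$ such that any $N$ consecutive terms include $q$ consecutive terms with $(U_i,\dots,U_{i+q-1})\in\mathcal O$.*

Equidistributed sequences have been used before to select search directions [1], in order to make the directions dense. Definition 2.1 concerns blocks of successive bases, and is met by the following sequence.

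THEOREM 2.2. *Let $p_{ab}$, $1\le a,b\le n$, be distinct primes. Let the $(a,b)$ entry of $T_j$ be the fractional part of $j^q\sqrt{p_{ab}}$. Then $U_j=I+\sigma T_j$ is a dither.*

*Proof.* Regard $\omega_j=(T_j,\dots,T_{j+q-1})$ as a point of the torus of dimension $qn^2$. For a nonzero integer vector $c$, the number $c^T\omega_j$ is congruent modulo 1 to

$$P(j)=\sum_{a,b}\sqrt{p_{ab}}\,P_{ab}(j),\qquad P_{ab}(j)=\sum_{l=0}^{q-1}c_{lab}(j+l)^q.$$

The polynomials $(j+l)^{q-1}$, $0\le l<q$, are linearly independent, so some $P_{ab}$ has a nonzero derivative. The numbers $1$ and $\sqrt{p_{ab}}$ are linearly independent over the rationals. Hence $P$ is nonconstant and its leading coefficient is irrational.

For such a polynomial, the uniform version of Weyl's theorem [17] states that

$$\frac1M\sum_{j=J}^{J+M-1}e^{2\pi \mathrm{i}P(j)}\to0\quad\text{as }M\to\infty,\text{ uniformly in }J.$$

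By trigonometric approximation, the corresponding averages of $\phi(\omega_j)$ tend to $\int\phi$, uniformly in $J$, for each continuous $\phi$ on the torus. Take $\phi\ge0$ nonzero and supported in the part of $(0,1)^{qn^2}$ corresponding to $\mathcal O$. For some $M$ all these averages are positive, and $N=M+q$ has the required property. □

The class of objectives is described next. An *o-minimal structure* on the real field is a collection of subsets of the spaces $R^d$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $R$ are the finite unions of points and intervals. A function is definable if its graph is, and a family $\{S_t\}_{t\in R^d}$ is definable if $\{(t,w):w\in S_t\}$ is. Any set specified from definable sets by finitely many logical operations and quantifiers over real variables is definable.

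DEFINITION 2.3. Tame function. *The function $f$ is tame if its restrictions to all open cubes are definable in some o-minimal structure on the real field.*

Real analytic functions on $R^n$ are tame, as are semialgebraic functions and functions built from semialgebraic ones using exponentials and logarithms [12]. A tame function need not be continuous. The following known facts are used.

- (T1) Definable sets are measurable, and those of positive measure have interior points. A definable function on an open cube $Q$ is $C^1$ on an open definable set $Q'\subset Q$ with $Q\setminus Q'$ of measure zero [12].
- (T2) The members of a definable family have a uniformly bounded number of connected components [12].
- (T3) For a definable family $\{S_t\}_{t\in R^d}$ there is a constant $C$ such that, for any $M\ge1$ points $s_1,\dots,s_M$, at most $CM^d$ different sets $\{i:s_i\in S_t\}$ occur as $t$ varies [3], [8].
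- (T4) Let $F$ be a positive, definable $C^1$ function on a bounded open set. Then there are $b>0$ and a positive, increasing $C^1$ function $\Psi$ on $(0,b)$ such that $\|\nabla(\Psi\circ F)\|\ge1$ wherever $F<b$ [16, Theorem 1].

Call a set *$\epsilon$-thin* if it contains no closed cube of side $\epsilon$. In the next two results $W$ is a closed cube in $R^n$, and $\mu$ is the uniform probability measure on $W$.

LEMMA 2.4. *For a definable family of subsets of $W$ there is a $c>0$ such that, for all $\epsilon>0$, each $\epsilon$-thin member $S$ satisfies $\mu(S)\le c\epsilon$.*

*Proof.* Put $S^0=S$ and

$$S^i=\{w:\ w+se_i\in S^{i-1}\ \ \forall s\in[0,\epsilon]\},\qquad i=1,\dots,n,$$

where $e_i$ is the $i$th coordinate vector. These sets form definable families, with $\epsilon$ as an extra parameter. By (T2), a line parallel to $e_i$ meets $S^{i-1}$ in at most $N_0$ intervals or points, where $N_0$ depends only on the family. Passing to $S^i$ removes length at most $\epsilon$ from each of them. If $W$ has side $\ell$, Fubini's theorem gives $\mu(S^{i-1}\setminus S^i)\le N_0\epsilon/\ell$. Finally, $S^n=\{w:w+[0,\epsilon]^n\subset S\}$ is empty, so $\mu(S)\le nN_0\epsilon/\ell$. □

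The next theorem shows that $d+1$ points seldom lie in a thin member of a family with $d$ parameters, even if that member is chosen after the points are known. The proof uses the sampling argument of Vapnik and Chervonenkis [18], in a counting form similar to that of Clarkson and Shor [9].

THEOREM 2.5. *Let $\{S_t\}_{t\in R^d}$ and $\{S'_t\}_{t\in R^d}$ be definable families with $S'_t\subset S_t\subset W$ and $\mu(S_t\setminus S'_t)=0$. Let $E_\epsilon$ be the set of $(s_1,\dots,s_{d+1})\in W^{d+1}$ for which there is a $t$ such that $S'_t$ is $\epsilon$-thin and $s_1,\dots,s_{d+1}\in S_t$. Then $E_\epsilon$ is definable, and its measure is $O(\epsilon)$ as $\epsilon\to0$.*

*Proof.* The description of $E_\epsilon$ shows that it is definable. Write $\pi_\epsilon=\mu^{d+1}(E_\epsilon)$. By Lemma 2.4, $\mu(S_t)\le c\epsilon$ whenever $S'_t$ is $\epsilon$-thin. Put $M=\lfloor1/(2c\epsilon)\rfloor$, with $\epsilon$ so small that $M\ge d+1$.

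Draw $s_1,\dots,s_M$ independently from $\mu$. Say that an index set is *cut out* if it equals $\{i:s_i\in S_t\}$ for some $t$. This event is definable, and so measurable.

Fix a set $\mathcal I$ of $d+1$ indices, and fix values of $(s_i)_{i\in\mathcal I}$ which form a point of $E_\epsilon$. These points lie in some $S_t$ with $\mu(S_t)\le c\epsilon$. The remaining points all avoid this $S_t$ with probability at least $1-Mc\epsilon\ge1/2$. By Fubini's theorem, $\mathcal I$ is cut out with probability at least $\pi_\epsilon/2$. Summing over $\mathcal I$ and using (T3) gives

$$\binom M{d+1}\frac{\pi_\epsilon}2\le CM^d.$$

Since $\binom M{d+1}\ge(M/(d+1))^{d+1}$, it follows that $\pi_\epsilon=O(1/M)=O(\epsilon)$. □

**3. The Algorithm Framework.** One pass through the outer loop below is called a *stage*, and stages are counted by $m$. One pass through the inner loop is called a *search*, and searches are counted by $j$. The current point is $x$, and its successive values are the iterates $x^{(k)}$.

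ALGORITHM FRAMEWORK C

Fix $R_0$ and a dither $\{U_j\}$. Set $m=j=1$ and $x=x^{(1)}$.

**while** (no stopping condition is met) **do**

1. Choose a mesh size $h^{(m)}$, a nonsingular matrix $V^{(m)}$, and a positive basis $\mathcal Z^{(m)}\subset\Lambda$.

2. **repeat**

   (a) Set $z_j=x$. Form the grid with origin $z_j$, mesh size $h^{(m)}$ and basis $B_j=V^{(m)}U_j$.

   (b) Evaluate $f$ at finitely many grid points. Any number of times, move $x$ to a strictly lower point of the patch $z_j+h^{(m)}B_j\Lambda$. The search may end once a move has been made, or once $x$ is verified to be a grid local minimizer with respect to $B_j\mathcal Z^{(m)}$.

   (c) Increment $j$.

   **until** the search just made has verified that $x$ is a grid local minimizer.

3. Record $\hat x^{(m)}=x$. Optionally replace $x$ by a lower point found by any finite process. Set $\delta^{(m)}=\|x-\hat x^{(m)}\|$ and increment $m$.

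**end**

A search can always be completed, because testing the points $z_j+h^{(m)}B_j\zeta$, $\zeta\in\mathcal Z^{(m)}$, yields either a move or a grid local minimizer. The simplest instance tests these points in turn and ends the search at the first decrease. The relation to [10] is as follows.

- (i) The matrix $V^{(m)}$ may depend on all earlier function values. Grids can therefore still be rotated, scaled and sheared between stages to reflect curvature.
- (ii) In the simplest instance, the last search of a stage is an execution of step 2 of Framework A. The work between two such searches can serve as the finite process in step 3 of that framework, provided it is finite. The iterates of a stage do not lie on one grid, so this finiteness has to be proved.
- (iii) No greedy choice of direction is required, in contrast to Framework B. Ray searches must stay inside the patch, and longer steps are made in step 3.

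The following example shows why the frameworks of [10] need modification. Let $f(\xi_1,\xi_2)=\xi_2^2$ and $h^{(m)}=2^{-m}$. Define

$$y_1=\tfrac18,\qquad \beta_m=\frac{y_m}{1+h^{(m)}/4},\qquad y_{m+1}=y_m-\beta_m=\tfrac14\beta_mh^{(m)},$$

so that $0<y_m<h^{(m)}/2$ for all $m$. Start from $(0,y_1)$ and take no step in step 3. On the $m$th grid use the positive basis $\{\pm v_1,\pm v_2\}$, where

$$v_1=((-1)^{m+1},-\beta_m),\qquad v_2=(0,1).$$

From height $y_m$, only steps along $+v_1$ give descent. After $2^m$ such steps the height is $y_{m+1}$. One more would give height $-3y_{m+1}$, so a grid local minimizer has been reached. The first coordinates of the grid local minimizers are therefore $1,0,1,0,\dots$.

All hypotheses of [10, Theorem 4.1] hold here. The same grid local minimizers arise in Framework B when its ray search uses unit increments.

The example also shows that neither new feature of Framework C can simply be deleted. It is a run of Framework C if the dither is replaced by $U_j=I$. It is also a run for any dither if patches are unlimited, since each stage can then consist of one search with $V^{(m)}=[v_1\ v_2]U_j^{-1}$.

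**4. Convergence analysis.** Stopping conditions are ignored in this section, so there are infinitely many searches. Let $m(j)$ be the stage containing search $j$, and write $h_j=h^{(m(j))}$. Sums over $m$ run over those terms which the algorithm defines. The main result is the following.

THEOREM 4.1. *For any algorithm conforming to Framework C, suppose that*

- (a) *the iterates are bounded;*
- (b) *$f$ is tame;*
- (c) *there is a $K$ such that $\|V^{(m)}\|\le K$ and $\|(V^{(m)})^{-1}\|\le K$ for all $m$; and*
- (d) *$\sum_mh^{(m)}<\infty$ and $\sum_m\delta^{(m)}<\infty$.*

*Then every stage terminates, and*

$$\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty.$$

*Hence the iterates converge to, or end at, a single point $x^*$. If $f$ is continuously differentiable near $x^*$, then $\nabla f(x^*)=0$.*

Two lemmas are needed. An individual move may reduce $f$ by an arbitrarily small amount. The first lemma shows that, over a fixed number of searches in one stage, $f$ nevertheless falls through all the values it takes on some ball of radius proportional to the mesh size. For each open cube $Q$, fix a set $Q'$ as in (T1).

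LEMMA 4.2. *Assume (b) and (c), and let $Q$ be an open cube. There are an integer $N$ and an $r>0$ with the following property. If searches $j,\dots,j+N$ belong to the same stage $m$, and $z_j,\dots,z_{j+N}\in Q$, then $Q'$ contains a closed ball of radius $rh^{(m)}$ on which*

$$f(z_{j+N})\le f\le f(z_j).$$

*Proof.* Let $W=[-\rho,\rho]^n$, where $\rho=2qR_0\sqrt n$. For $t=(z,A,a)$, with $z\in Q$, $A$ a nonsingular matrix and $a\in R$, put

$$S_t=\{w\in W:\ z+Aw\in Q,\ \ a\le f(z+Aw)\le f(z)\},$$

$$S'_t=\{w\in S_t:\ z+Aw\in Q'\}.$$

For other values of $t$ let both sets be empty. These families are definable and have $n^2+n+1=q-1$ parameters. The set $S_t\setminus S_t'$ has measure zero because $A$ is nonsingular. Let $E_\epsilon\subset W^q$ be given by Theorem 2.5. As $\epsilon\downarrow0$ these sets decrease to a set $E_0$ of measure zero.

For $\eta=(\eta_1,\dots,\eta_q)\in\Lambda^q$, define a linear map on $q$-tuples of matrices by

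$$L_\eta(Y_1,\dots,Y_q)=\Big(Y_1\eta_1,\ Y_1\eta_1+Y_2\eta_2,\ \dots,\ \sum_{l=1}^qY_l\eta_l\Big).$$

It takes $\mathcal U^q$ into $W^q$. It is onto $(R^n)^q$ because each $\eta_l$ is nonzero, so $L_\eta^{-1}(E_0)$ has measure zero. Since $\Lambda^q$ is finite, the definable sets

$$\mathcal D_\epsilon=\mathcal U^q\cap\bigcup_{\eta\in\Lambda^q}L_\eta^{-1}(E_\epsilon) \tag{4.1}$$

also decrease to a set of measure zero. Fix an $\epsilon$ for which $\mathcal U^q\setminus\mathcal D_\epsilon$ has positive measure. By (T1) this set contains a nonempty open set $\mathcal O$. Let $N$ be given by Definition 2.1.

Now consider searches as in the statement. There is an $i$ with $j\le i\le j+N-q$ and $(U_i,\dots,U_{i+q-1})\in\mathcal O$. None of the searches $i,\dots,i+q-1$ ends the stage, so each makes a move and finishes in its patch. Hence, with $A=h^{(m)}V^{(m)}$, there is an $\eta\in\Lambda^q$ such that

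$$z_{i+l}=z_i+As_l\quad(1\le l\le q),\qquad (s_1,\dots,s_q)=L_\eta(U_i,\dots,U_{i+q-1}).$$

Take $t=(z_i,A,f(z_{i+q}))$. The function values decrease, so every $s_l$ lies in $S_t$. But $(s_1,\dots,s_q)\notin E_\epsilon$, and therefore $S'_t$ contains a closed cube of side $\epsilon$. By (c), the image of this cube under $w\mapsto z_i+Aw$ contains a closed ball of radius $\epsilon h^{(m)}/(2K)$. That ball lies in $Q'$, and on it

$$f(z_{j+N})\le f(z_{i+q})\le f\le f(z_i)\le f(z_j).$$

The lemma follows with $r=\epsilon/(2K)$. □

The second lemma uses these balls in place of a sufficient decrease condition, in the telescoping argument familiar from [2], [16].

LEMMA 4.3. *Let $Q$, $N$ and $r$ be as in Lemma 4.2. Let $\psi$ be a positive, increasing $C^1$ function on an open interval $J$, such that*

$$\|\nabla(\psi\circ f)(y)\|\ge1\quad\text{whenever }y\in Q'\text{ and }f(y)\in J.$$

*If $z_j\in Q$ and $f(z_j)\in J$ for all $j\ge i$, then*

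$$\sum_{j\ge i}h_j\le N\sum_{m\ge m(i)}h^{(m)}+\frac{2N}r\,\psi(f(z_i)). \tag{4.2}$$

*Proof.* Write $u=\psi\circ f$. Suppose that $j\ge i$ and that searches $j,\dots,j+N$ belong to one stage. Let $y_0$ be the centre of the ball from Lemma 4.2. Near this ball $u$ is $C^1$, with $\|\nabla u\|\ge1$.

Minimize $u(y)+\frac12\|y-y_0\|$ over the ball. At an interior point a short step along $-\nabla u$ reduces this function, so a minimizer $y$ lies on the boundary. Comparison with $y_0$ gives $u(y_0)-u(y)\ge rh_j/2$. As $\psi$ is increasing,

$$u(z_j)-u(z_{j+N})\ge rh_j/2. \tag{4.3}$$

Fix $l\ge i$, and sort the indices $i,\dots,l$ by stage. Within each stage set aside the last of these indices. Divide the others into groups of $N$ consecutive indices, with fewer than $N$ left over. The ungrouped indices of stage $m$ contribute at most $Nh^{(m)}$ to $\sum_{j=i}^lh_j$. By (4.3), a group beginning at $j$ contributes

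$$Nh_j\le\frac{2N}r\big(u(z_j)-u(z_{j+N})\big).$$

The groups are disjoint, and $u(z_j)$ is positive and nonincreasing. Their total contribution is thus at most $2Nu(z_i)/r$. Letting $l\to\infty$ gives (4.2). □

*Proof of Theorem 4.1.* There are three parts. The first shows that $\sum_jh_j<\infty$, the second deduces convergence, and the third shows that the limit is stationary.

If there are finitely many iterates, then all late searches make no move, and each of them ends a stage. In that case $\sum_jh_j<\infty$ by (d).

Otherwise the values $f(x^{(k)})$ decrease strictly to a limit $f^*\ge-\infty$. Choose an open cube $Q$ containing the iterates. Put $\chi(s)=s/\sqrt{1+s^2}$, with $\chi(-\infty)=-1$. Apply (T4) to $F=\chi\circ f-\chi(f^*)$ on the bounded open set $\{y\in Q':f(y)>f^*\}$. (If this set is empty, any $b$ and $\Psi$ will do.) Then

$$\psi(s)=\Psi(\chi(s)-\chi(f^*)),\qquad J=\{s:0<\chi(s)-\chi(f^*)<b\}$$

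satisfy the conditions of Lemma 4.3 for large $i$. By (4.2) and (d), again $\sum_jh_j<\infty$.

The mesh size is constant within a stage, so no stage contains infinitely many searches. Search $j$ makes at most $|\Lambda|$ moves, since no point is visited twice. Each move has length at most $4KR_0\sqrt n\,h_j$. With $C_0=4KR_0\sqrt n\,|\Lambda|$, the length of the path of iterates from $z_i$ onwards is therefore at most

$$C_0\sum_{j\ge i}h_j+\sum_{m\ge m(i)}\delta^{(m)}. \tag{4.4}$$

This is finite, so the iterates have a limit or last member $x^*$, and $\hat x^{(m)}\to x^*$.

The last part is the argument of [10]. Let $\hat B^{(m)}$ be the basis used in the final search of stage $m$. These matrices and their inverses have norm at most $2K$. Pass to a subsequence on which $\mathcal Z^{(m)}$ is a fixed set $\mathcal Z$, and $\hat B^{(m)}$ tends to a nonsingular matrix $B$. For each $\zeta\in\mathcal Z$, the mean value theorem and the continuity of $\nabla f$ near $x^*$ give

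$$0\le\frac{f(\hat x^{(m)}+h^{(m)}\hat B^{(m)}\zeta)-f(\hat x^{(m)})}{h^{(m)}}\to\nabla f(x^*)^TB\zeta.$$

By (2.1), $B^T\nabla f(x^*)=0$, and so $\nabla f(x^*)=0$. □

Assumption (a) is the same as in [10]. Assumption (c), together with $\mathcal Z^{(m)}\subset\Lambda$, corresponds to the determinant, norm and structural equivalence conditions imposed there. Assumption (d) is stronger than $h^{(m)}\to0$, but the algorithm can enforce it, for example by halving the mesh size at each stage and limiting $\delta^{(m)}$ to a multiple of $m^{-2}$. It does not restrict the number of moves within a stage, and it holds in the example of Section 3. Tameness replaces global smoothness. When $f$ is not smooth near $x^*$, the theorem asserts convergence only.

Inequality (4.2) also yields rates. They are stated in terms of the number $j$ of searches. In the simplest instance of Framework C, each search costs at most $2n$ function evaluations.

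THEOREM 4.4. *In addition to (a)–(d), suppose that $\nabla f$ exists and is Lipschitz continuous near $x^*$, that $\delta^{(m)}=O(h^{(m)})$, and that*

$$0<\tau_1\le h^{(m+1)}/h^{(m)}\le\tau_2<1\qquad\forall m.$$

- (i) *If stage $m$ ends with search $j$, then $\|\nabla f(\hat x^{(m)})\|=o(1/j)$ as $m\to\infty$.*
- (ii) *Suppose also that, for some $c>0$ and $\theta\in[\frac12,1)$,*

$$|f(y)-f(x^*)|^\theta\le c\|\nabla f(y)\|\quad\text{for all }y\text{ near }x^*. \tag{4.5}$$

*If $\theta=\frac12$, then $\|z_j-x^*\|=O(\lambda^j)$ for some $\lambda\in(0,1)$. If $\theta>\frac12$, then*

$$\|z_j-x^*\|=O\big(j^{-(1-\theta)/(2\theta-1)}\big).$$

*Proof.* Put $g=(\hat B^{(m)})^T\nabla f(\hat x^{(m)})$. For large $m$, the definition of a grid local minimizer and the Lipschitz condition give

$$0\le h^{(m)}g^T\zeta+O\big((h^{(m)})^2\big)\qquad\forall\zeta\in\mathcal Z^{(m)}.$$

By (2.1) and (c),

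$$\|\nabla f(\hat x^{(m)})\|=O(h^{(m)}). \tag{4.6}$$

The sequence $\{h_j\}$ is nonincreasing and summable, so $jh_j\to0$. This proves (i).

Part (ii) is immediate if there are finitely many iterates. Otherwise $f(z_j)>f^*=f(x^*)$ for all $j$. Choose an open cube $Q$ about $x^*$ on which $f$ is $C^1$ and (4.5) holds. For large $i$, Lemma 4.3 applies with

$$\psi(s)=\frac c{1-\theta}(s-f^*)^{1-\theta},\qquad J=(f^*,\infty).$$

Let $i$ be the first search of stage $m$. Then $\|z_i-\hat x^{(m-1)}\|=O(h^{(m-1)})$ and $h^{(m-1)}\le h^{(m)}/\tau_1$. Hence (4.6) gives $\|\nabla f(z_i)\|=O(h^{(m)})$. With $\gamma=(1-\theta)/\theta\in(0,1]$, inequality (4.5) gives $\psi(f(z_i))=O((h^{(m)})^\gamma)$. The mesh sizes decrease geometrically, so (4.2) yields

$$\sum_{j\ge i}h_j=O\big((h^{(m)})^\gamma\big).$$

It follows that stage $m$ contains $O((h^{(m)})^{\gamma-1})$ searches. By (4.4) it also follows that $\|z_j-x^*\|=O(h_j^\gamma)$.

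If $\theta=\frac12$, then $\gamma=1$ and the number of searches per stage is bounded. Thus $h_j$ is bounded by a decreasing geometric sequence in $j$. If $\theta>\frac12$, then summing over the stages up to $m(j)$ gives $j=O(h_j^{\gamma-1})$. Therefore $h_j^\gamma=O(j^{-\gamma/(1-\gamma)})$, and $\gamma/(1-\gamma)=(1-\theta)/(2\theta-1)$. □

Condition (4.5) is Łojasiewicz's inequality, which holds for some $\theta\in[\frac12,1)$ whenever $f$ is real analytic [2], [16]. The rates in (ii) are those obtained for methods which use gradients, or estimates of them, together with sufficient decrease [4], [14].

The dither of Theorem 2.2 serves all tame functions at once. For a given function, finitely many matrices are almost always enough.

COROLLARY 4.5. *Fix a tame $f$, and fix $R_0$ and $\sigma$. For almost every $(U_1,\dots,U_q)\in\mathcal U^q$, Theorems 4.1 and 4.4 remain true when the dither is replaced by the periodic repetition of these $q$ matrices. The exceptional set does not depend on the starting point or on the choices made by the algorithm.*

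*Proof.* The cubes in both proofs may be taken to have rational vertices. For each such cube the sets (4.1) decrease to a set of measure zero. Exclude the countable union of these null sets. For each rational cube, any remaining $q$-tuple lies outside some $\mathcal D_\epsilon$. The tuple occurs within every $2q$ consecutive terms of the periodic sequence, so Lemma 4.2 holds with $N=2q$. Definition 2.1 is used nowhere else. □

**5. Summary.** For grid-based methods with bounded patches and dithered axes, stationarity of the cluster points of a subsequence has been strengthened to convergence of all the iterates along a path of finite length. This holds for every tame objective, given bounded iterates, uniformly nondegenerate bases, and summable mesh sizes and off-grid steps. The limit is stationary whenever the objective is continuously differentiable near it. The methods need only compare function values, and the grids may still be reshaped at each stage.

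The constants $N$ and $r$ of Lemma 4.2 depend on the objective and have not been estimated. The rates are therefore asymptotic, and no claim about practical efficiency is made. It is left open whether unlimited patches can be allowed for all analytic objectives when each basis is drawn at random.
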